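# Mirror Images: A Short Proof of the Minimax Regret Theorem for Estimation with Partial Knowledge

Claude

*Autonomous unpublished manuscript*

***Abstract*—Michaeli and Eldar showed that $\mathbb{E}[\mathbb{E}[X|Z]|Y]$ is the minimax regret estimator of a signal $X$ from measurements $Y$, under squared error, when one knows only the joint density of $Y$ and an instrument $Z$, the regression $\mathbb{E}[X|Z]$, and the finite energy of $X$. We prove this theorem, including uniqueness, by one feasibility check and one use of the parallelogram law. The proof keeps the sign symmetry of the original argument, but solves no optimization problem and selects no worst-case distribution. The same lines give the theorem for affine estimators under second-order moment knowledge. We also show that, for Lebesgue densities, the minimax regret equals the mean-squared error of $\mathbb{E}[X|Z]$, and that the optimal estimator has no worst-case density. This calculation yields a second proof of the theorem, which does not use the symmetry.**

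***Index Terms*—Bayesian estimation, minimax regret, partial knowledge, Chebyshev center.**

## I. Introduction

Signals and their measurements often cannot be recorded together, while each of them can be recorded together with a third quantity. Clean and degraded images, for instance, may come from different databases that carry the same kind of annotation. The signal $X$ must then be estimated from the measurements $Y$ using only their separate relations with an instrument $Z$.

Michaeli and Eldar [1], [2] approached this task by minimizing the worst-case regret. Their main result [1, Theorem 8] says that one should regress $X$ on $Z$, and then regress the outcome on $Y$. Its linear counterpart is [1, Theorem 3]. The framework was extended to multi-domain regression in [3]. The same two-stage estimator was studied in [4], where a two-point lower bound was derived for a different uncertainty set.

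The proof in [1] rewrites the problem in terms of the residual $X-\mathbb{E}[X|Z]$ and splits the objective into parts that are even and odd in it. It then chooses a worst-case residual and a sign, minimizes the resulting lower bound, and verifies that the bound is achieved.

Here we replace this sequence by a single observation. Every feasible signal has a feasible mirror image, and the two-stage estimator is the midpoint of the two corresponding minimum mean-squared error (MMSE) estimators. No competitor can be closer to both ends of a segment than its midpoint is.

Neither ingredient is ours. The symmetry under a change of sign of the residual is the key idea of [1, Appendices C and F]. We also recall that the mirrored signal appears explicitly in the appendices of [3]. We did not have those appendices at hand, so our step-by-step comparison is with [1]. The principle that the center of a symmetric set minimizes the largest distance to the set is classical in optimal recovery [5], [6]. See [7] for a survey of such Chebyshev centers, and [8] for a recent description of regret as a squared Chebyshev radius. Our contribution is to show that these two facts make the other steps of [1] unnecessary. We know of no shorter proof.

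Section II states the problem, and Section III contains the whole proof of the main theorem. Section IV applies the same argument to moment knowledge. Section V, which is not needed for either proof, computes the minimax regret.

## II. Problem Formulation

The random vectors $X$, $Y$ and $Z$ have dimensions $M$, $N$ and $Q$. We write $|\cdot|$ for the Euclidean norm and $\|W\|^2=\mathbb{E}[|W|^2]$. Means and covariances are denoted by $\boldsymbol{\mu}_X$, $\boldsymbol{\Gamma}_{XZ}$, and so on, and $\dagger$ denotes the pseudo-inverse. The set $\mathcal{Y}$ consists of all $\mathbb{R}^M$-valued Borel functions of $Y$, and $\mathcal{Y}_{\mathrm L}$ of the affine ones.

### A. Partial Knowledge

We are given a density $f_{YZ}$, a Borel function $\phi$ and a number $0\le\rho<\infty$. As in [1, (36)], let $\mathcal{A}$ be the set of densities $f=f_{XYZ}$ whose $(Y,Z)$-marginal is $f_{YZ}$ and under which

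$$
\mathbb{E}[X|Z]=\phi(Z),\qquad \|X\|^2=\rho^2. \tag{1}
$$

We assume that the data are consistent, so that $\mathcal{A}$ is nonempty.

### B. Objective

The regret of $\hat X\in\mathcal{Y}$ is the amount by which its mean-squared error exceeds that of $\mathbb{E}[X|Y]$. By orthogonality, it equals $\|\mathbb{E}[X|Y]-\hat X\|^2$. Problem (36) of [1] is to minimize

$$
J(\hat X)=\sup_{f\in\mathcal{A}}\big\|\mathbb{E}[X|Y]-\hat X\big\|^2 \tag{2}
$$

over $\mathcal{Y}$. The candidate solution is

$$
G=\mathbb{E}[\phi(Z)|Y]=\mathbb{E}\big[\mathbb{E}[X|Z]\,\big|\,Y\big]. \tag{3}
$$

Since $f_{YZ}$ is fixed, neither $G$ nor the norm of a given function of $Y$ depends on $f\in\mathcal{A}$. Conditional expectation does not increase the norm, so $J(G)\le 4\rho^2<\infty$.

## III. Estimation with Density Knowledge via Midpoints

### A. Minimax Regret Estimation

The following is [1, Theorem 8], stated together with the cost of deviating from $G$.

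**Theorem 1:** *Every $\hat X\in\mathcal{Y}$ satisfies*

$$
J(\hat X)\ \ge\ J(G)+\|G-\hat X\|^2. \tag{4}
$$

*Hence $G$ is the almost surely unique minimizer of* (2).

*Proof:* Fix $f\in\mathcal{A}$ and let $\tilde X=2\phi(Z)-X$. The triplet $(\tilde X,Y,Z)$ has the density $f(2\phi(\boldsymbol z)-\boldsymbol x,\boldsymbol y,\boldsymbol z)$. This density lies in $\mathcal{A}$, because $(Y,Z)$ is unchanged, $\mathbb{E}[\tilde X|Z]=\phi(Z)$, and conditioning on $Z$ gives

$$
\|\tilde X\|^2-\|X\|^2=4\,\mathbb{E}\big[\phi(Z)^T(\phi(Z)-X)\big]=0. \tag{5}
$$

By (3), the midpoint of $S=\mathbb{E}[X|Y]$ and $\tilde S=\mathbb{E}[\tilde X|Y]$ is $G$. The parallelogram law therefore yields

$$
\|S-G\|^2+\|G-\hat X\|^2=\tfrac12\|S-\hat X\|^2+\tfrac12\|\tilde S-\hat X\|^2\le J(\hat X). \tag{6}
$$

Taking the supremum over $f$ gives (4). ■

The equality in (6) is the expectation of $|\boldsymbol a|^2+|\boldsymbol b|^2=\frac12|\boldsymbol a+\boldsymbol b|^2+\frac12|\boldsymbol a-\boldsymbol b|^2$ with $\boldsymbol a=G-\hat X$ and $\boldsymbol b=S-G$. All terms are nonnegative, so $\hat X$ need not be integrable. The proof also applies when $\mathcal{A}$ consists of all probability laws that satisfy (1) and have a prescribed $(Y,Z)$-marginal, such as a discrete one. One simply omits the formula for the density.

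### B. Relation to the Original Proof

Identity (6) amounts to averaging the objective of [1] over the two signs of the residual before any optimization is attempted. Table I shows what this saves.

TABLE I: Steps of [1, Appendix F] and their counterparts.

| Step in [1] | Here |
|---|---|
| Pass to a second uncertainty set, of residuals, and note its symmetry | The check (5) |
| Expand the objective into constant, even and odd terms | The identity (6) |
| Choose a maximizer of the even term | Not needed |
| Choose a sign that controls the odd term | Not needed |
| Minimize the lower bound over estimators | Not needed |
| Verify that the bound is achieved | Not needed |

Removing the third step also closes a small gap. As Theorem 4 below shows, the maximizer chosen there never exists among densities. The original proof thus needs an additional, routine passage to a maximizing sequence. No such passage is needed here, since (6) holds for every feasible $f$.

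### C. Other Error Measures

If uniqueness is not required, even the parallelogram law can be dropped. Convexity is enough.

**Corollary 2:** *Let $\ell:\mathbb{R}^M\to[0,\infty)$ be convex and even. Then $G$ minimizes the possibly infinite quantity $\sup_{f\in\mathcal{A}}\mathbb{E}[\ell(\mathbb{E}[X|Y]-\hat X)]$ over $\hat X\in\mathcal{Y}$.*

*Proof:* With $S$ and $\tilde S$ as above, $S-G=\frac12(S-\hat X)+\frac12(\hat X-\tilde S)$. Hence

$$
\ell(S-G)\le\tfrac12\ell(S-\hat X)+\tfrac12\ell(\tilde S-\hat X).
$$

Take expectations, and then the supremum over $f$. ■

### D. Role of the Uncertainty Set

Both Theorem 1 and [1, Theorem 8] constrain the law of $(X,Z)$ only through (1) and the marginal of $Z$. If this entire law is prescribed, then the mirror image may be infeasible, and $G$ need not be optimal.

For a discrete example, let $Z$ be constant, and let $X$ and $Y$ each be Bernoulli with parameter $1/3$. Their joint laws are indexed by $t=\mathbb{P}(X=Y=1)\in[0,1/3]$. The MMSE estimators are $S_t=3tY+\frac12(1-3t)(1-Y)$, and $\|S_t-S_u\|^2=\frac92(t-u)^2$. Over these laws, $G=S_{1/9}$ has worst-case regret $2/9$, whereas $S_{1/6}$ has worst-case regret $1/8$. The feasibility check is therefore essential.

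## IV. Estimation with Moment Knowledge via Midpoints

Now let $\mathcal{A}_{\mathrm L}$ be the set, assumed nonempty, of densities $f_{XYZ}$ with prescribed means and prescribed $\boldsymbol{\Gamma}_{XX}$, $\boldsymbol{\Gamma}_{YY}$, $\boldsymbol{\Gamma}_{ZZ}$, $\boldsymbol{\Gamma}_{XZ}$ and $\boldsymbol{\Gamma}_{YZ}$. The benchmark is the linear MMSE estimator, so the worst-case regret of $\hat X\in\mathcal{Y}_{\mathrm L}$ is

$$
J_{\mathrm L}(\hat X)=\sup_{f\in\mathcal{A}_{\mathrm L}}\big\|\operatorname{Cov}[X,Y]\boldsymbol{\Gamma}_{YY}^\dagger(Y-\boldsymbol{\mu}_Y)+\boldsymbol{\mu}_X-\hat X\big\|^2. \tag{7}
$$

The law of $Y$ now varies with $f$. However, the norm of a given affine function of $Y$ does not, as it is determined by $\boldsymbol{\mu}_Y$ and $\boldsymbol{\Gamma}_{YY}$. The same argument thus proves [1, Theorem 3].

**Theorem 3:** *The almost surely unique minimizer of* (7) *over $\mathcal{Y}_{\mathrm L}$ is*

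$$
G_{\mathrm L}=\boldsymbol{\Gamma}_{XZ}\boldsymbol{\Gamma}_{ZZ}^\dagger\boldsymbol{\Gamma}_{ZY}\boldsymbol{\Gamma}_{YY}^\dagger(Y-\boldsymbol{\mu}_Y)+\boldsymbol{\mu}_X. \tag{8}
$$

*Proof:* Fix $f\in\mathcal{A}_{\mathrm L}$, and let $L=\boldsymbol{\Gamma}_{XZ}\boldsymbol{\Gamma}_{ZZ}^\dagger(Z-\boldsymbol{\mu}_Z)+\boldsymbol{\mu}_X$ be the linear MMSE estimator of $X$ from $Z$. Its error $X-L$ has zero mean and is uncorrelated with $Z$. Hence $\tilde X=L-(X-L)$ has the same mean, covariance and cross-covariance with $Z$ as $X=L+(X-L)$. As before, $(\tilde X,Y,Z)$ has a density, which therefore lies in $\mathcal{A}_{\mathrm L}$. Moreover,

$$
\operatorname{Cov}[X,Y]+\operatorname{Cov}[\tilde X,Y]=2\,\boldsymbol{\Gamma}_{XZ}\boldsymbol{\Gamma}_{ZZ}^\dagger\boldsymbol{\Gamma}_{ZY}.
$$

Thus the linear MMSE estimators $S$ and $\tilde S$ of $X$ and $\tilde X$ from $Y$ have midpoint $G_{\mathrm L}$. As in (6),

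$$
J_{\mathrm L}(\hat X)\ge J_{\mathrm L}(G_{\mathrm L})+\|G_{\mathrm L}-\hat X\|^2.
$$

Finally, $J_{\mathrm L}(G_{\mathrm L})$ is finite, because $\|S\|\le\|X\|$ and $\|X\|$ is fixed. ■

## V. Worst-Case Analysis

The proof of Theorem 1 never evaluates $J(G)$. We now do so. For every $f\in\mathcal{A}$, the mean-squared error of the MMSE estimator of $X$ from $Z$ is

$$
\sigma^2=\|X-\phi(Z)\|^2=\rho^2-\|\phi(Z)\|^2. \tag{9}
$$

The bound $J(G)\le\sigma^2$ is [1, Theorem 11]. It turns out to be exact. Here, unlike in Theorem 1, it matters that the members of $\mathcal{A}$ are densities with respect to Lebesgue measure.

**Theorem 4:** *For the nonempty set $\mathcal{A}$ of Lebesgue densities defined in Section II, $J(G)=\sigma^2$. Under each individual $f\in\mathcal{A}$, the regret of $G$ is strictly smaller than $\sigma^2$.*

*Proof:* See the Appendix. ■

The reason is that nearly all the energy left unexplained by $Z$ can be placed in a rapidly oscillating function of $Y$. Conditioning on $Z$ averages this function out, and no fixed estimator can follow it. Such smoothing is the familiar source of ill-posedness in nonparametric instrumental variable regression [9].

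The Appendix derives (4) along the way, and so proves Theorem 1 a second time, without mirror images. That proof is longer than the one in Section III and does not cover discrete laws.

## VI. Conclusions

Under either type of partial knowledge considered here, the feasible benchmark estimators come in pairs with a common midpoint, and this midpoint is the two-stage estimator. Its optimality and uniqueness then follow from the parallelogram law. There is no need to find the minimax value or a worst-case distribution.

## Appendix
## Proof of Theorem 4

We begin with the upper bound. Fix $f\in\mathcal{A}$ and put $U=X-\phi(Z)$. The regret of $G$ is

$$
\|\mathbb{E}[U|Y]\|^2=\sigma^2-\|U-\mathbb{E}[U|Y]\|^2. \tag{10}
$$

If the last norm vanished, $X$ would almost surely be a Borel function of $(Y,Z)$. The graph of such a function has Lebesgue measure zero, contradicting the existence of $f$. Hence (10) is strictly smaller than $\sigma^2$. In particular, $\sigma>0$ and $J(G)\le\sigma^2$.

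For the lower bound, fix $\hat X\in\mathcal{Y}$. We may assume that $\|\hat X\|<\infty$, since otherwise $J(\hat X)=\infty$. Fix also $\boldsymbol v\in\mathbb{R}^M$ with $|\boldsymbol v|<\sigma$. With $Y_1$ the first coordinate of $Y$, define

$$
C_n=\sqrt2\cos(nY_1),\qquad D_n=\mathbb{E}[C_n|Z].
$$

The Riemann–Lebesgue lemma states that $\int\psi(\boldsymbol y)\cos(ny_1)\,d\boldsymbol y\to0$ for every $\psi\in L^1(\mathbb{R}^N)$. It gives

$$
\|C_n\|^2\to1,\qquad \mathbb{E}\big[C_n\boldsymbol v^T(G-\hat X)\big]\to0,\qquad \|D_n\|\to0. \tag{11}
$$

For the first limit, use $C_n^2=1+\cos(2nY_1)$ and $\psi=f_Y$. For the second, take $\psi$ to be $f_Y$ times the function of $\boldsymbol y$ that defines $\boldsymbol v^T(G-\hat X)$. For the third, take $\psi=f_{Y|Z}(\cdot|\boldsymbol z)$ to obtain $D_n\to0$ almost surely, and apply bounded convergence.

By (11), the number $s_n=\sigma^2-|\boldsymbol v|^2\|C_n-D_n\|^2$ is positive for large $n$. For such $n$, let $W_n\sim\mathcal{N}(\boldsymbol 0,(s_n/M)\boldsymbol I)$ be independent of $(Y,Z)$, and set

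$$
X_n=\phi(Z)+(C_n-D_n)\boldsymbol v+W_n. \tag{12}
$$

The Gaussian term ensures that $(X_n,Y,Z)$ has a density. Also, $\mathbb{E}[X_n|Z]=\phi(Z)$. The three summands in (12) are orthogonal, so $\|X_n\|^2=\|\phi(Z)\|^2+\sigma^2=\rho^2$. This density is therefore in $\mathcal{A}$.

Using (11) and $\|\mathbb{E}[D_n|Y]\|\le\|D_n\|$, we obtain

$$
\big\|\mathbb{E}[X_n|Y]-\hat X\big\|^2=\big\|G-\hat X+C_n\boldsymbol v-\mathbb{E}[D_n|Y]\boldsymbol v\big\|^2\ \longrightarrow\ \|G-\hat X\|^2+|\boldsymbol v|^2.
$$

Letting $|\boldsymbol v|\uparrow\sigma$ yields

$$
J(\hat X)\ge\sigma^2+\|G-\hat X\|^2. \tag{13}
$$

Taking $\hat X=G$ shows that $J(G)=\sigma^2$, and (13) then coincides with (4). ■
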